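# An Eckart–Young Theorem for Longitudinal Variational Autoencoders with Independent Gaussian Process Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The longitudinal variational autoencoder (L-VAE) compresses each sample to $L$ coordinates with a Gaussian process (GP) prior. We determine what its expected evidence lower bound (ELBO) selects when the data contain more than $L$ factors. The data are an arbitrary measurable function of independent unit-variance GP factors and an independent nuisance process with identical marginals. Each factor is scored by the negative log-determinant of its correlation matrix, and the nuisance, scored by maximal correlation, must not outrank the $L$th factor. We prove that no model with a shared sample-wise encoder and a Gaussian prior improves on the best i.i.d. model by more than the sum of the $L$ largest scores. The bound is sharp when one sample determines those factors and the model family is rich enough. Under a score gap and a non-degeneracy condition, every model within $\varepsilon$ of the bound recovers the top factors up to an affine map, with mean squared error $O(\varepsilon)$ and a dimension-free constant. For small $\varepsilon$ it separates them, provided the prior factorises and their kernels differ. Visit times are arbitrary, and the ranking of factors by predictability may change from visit to visit. The main tool is a new entropy inequality for nonlinear features of a Gaussian vector.

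## 1 Introduction

A longitudinal study follows subjects through irregular series of visits, and its measurements reflect many processes at once. Some are stable traits, some drift with age, and some flare up and fade. The L-VAE of Ramchandran et al. (2021) summarises such data by encoding each sample separately and fitting an additive GP to each latent coordinate. Its purpose is a low-dimensional representation in which different effects can be told apart.

A low-dimensional model has to leave something out. For linear maps, the theorem of Eckart and Young (1936) tells us what is kept. For nonlinear maps it is unclear that any factor survives intact: one coordinate can store several factors, and several coordinates can be spent on one. Longitudinal data add a further difficulty. A stable trait is easier to predict over long gaps and a transient process may be easier over short ones, so the factors cannot be sorted from slow to fast.

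**Related work** GP priors for VAEs were developed by Casale et al. (2018) and Fortuin et al. (2020), and Bing et al. (2021) studied their disentanglement empirically. Identifiability is known for conditional priors (Khemakhem et al., 2020), mixed-model priors (Ong et al., 2024), and GP sources with distinct kernels (Hälvä et al., 2021, 2024). These results concern models that reproduce the data distribution, so they do not say which factors a smaller model retains.

Selection is understood for linear models (Baldi and Hornik, 1989; Tipping and Bishop, 1999; Turner and Sahani, 2007). Clark et al. (2019) and Bai et al. (2021) use Gaussian predictive information as an objective for linear and deep encoders, respectively. Nonlinear slow feature analysis (Wiskott and Sejnowski, 2002) can return harmonics of one source in place of another source (Sprekeler et al., 2014).

Two recent results are closest to ours. Klindt et al. (2026) use Hermite expansions to prove exact and approximate linear recovery of Gaussian factors by measurable encoders. Their main theorem concerns pairs of views with one common correlation and as many coordinates as factors. Mikulasch and Zenke (2026) prove affine recovery under nuisance when the representation retains all predictable signal. Here, predictable signal has to be discarded. Table 1 summarises the settings.

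**Table 1:** Settings of related results.

| Reference | Maps | Latent dimension | Dependence across samples |
|---|---|---|---|
| Tipping and Bishop (1999) | linear | may be reduced | none |
| Turner and Sahani (2007) | linear | may be reduced | autoregressive |
| Hälvä et al. (2024) | injective | number of factors | GP kernels |
| Klindt et al. (2026) | measurable | number of factors | one common correlation |
| This work | measurable | may be reduced | GP kernels, any design |

**Contributions** For independent unit-variance GP factors and a nuisance that does not outrank the retained ones, we obtain the following.

- We bound the expected ELBO over all shared sample-wise encoders, all decoders and all Gaussian priors. Sufficiently rich model families reach the bound up to a multiple of the best supervised estimation error (Theorem 1).
- Under a score gap and non-degeneracy, we prove that models near the bound recover the top factors (Theorem 2). Maximising the ELBO over those families then matches supervised regression up to a constant factor.
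- We prove an entropy inequality whose weights are the same for every pattern of predictability (Theorem 3). This handles rankings that change between visits.

## 2 Methods

**Problem setting** There are $N$ samples from $P$ subjects, listed in a fixed order, with fixed covariates. All spaces are standard Borel. The data are

$$y_n=g(s_n,\xi_n),\qquad s_n\in\mathbb R^J,\quad n=1,\dots,N,$$

where $g$ is any measurable map. We assume throughout:

- The factors $\bar s_i=(s_{1i},\dots,s_{Ni})^T$ are independent, with $\bar s_i\sim\mathcal N(0,K_i)$. Each $K_i$ is positive definite with unit diagonal.
- The nuisance process $(\xi_n)$ is independent of the factors, and all $\xi_n$ have the same law. It may be non-Gaussian, infinite-dimensional and dependent across samples.
- The common law of the $y_n$ has a density with finite entropy $\mathcal H$, relative to a $\sigma$-finite reference measure.

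After normalisation, the first assumption covers sums of the squared exponential and categorical covariance functions of L-VAE, their products, and its latent noise. Measurement noise and masks for values missing completely at random can be placed in $\xi_n$.

Let $R_n$ be the maximal correlation between $\xi_n$ and $(\xi_1,\dots,\xi_{n-1})$, with $R_1=0$. Define innovation variances and *scores* by

$$u_{ni}=\operatorname{Var}(s_{ni}\mid s_{1i},\dots,s_{n-1,i}),\qquad u_{n0}=1-R_n^2,\qquad T_i=-\frac1{2N}\sum_{n=1}^N\log u_{ni}.$$

For $i\ge1$ this gives $T_i=-\frac1{2N}\log\det K_i$. An i.i.d. nuisance has $T_0=0$.

Label the factors so that $T_1\ge\dots\ge T_J$, fix $1\le L\le J$, and **assume $T_0\le T_L$**. Write $\mathcal A=\{1,\dots,L\}$ and $\mathcal B=\{0,L+1,\dots,J\}$, and let $s_n^{\mathcal A}$ collect the top $L$ factors. The best supervised error for estimating them from one sample is

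$$e_*=\mathbb E\,\big|s_1^{\mathcal A}-\mathbb E[s_1^{\mathcal A}\mid y_1]\big|^2 .$$

**Models** A model consists of an encoder $q(\cdot\mid y)$, a decoder density $p(y\mid\cdot)$ and a prior. As in L-VAE, the encoder and decoder are shared by all samples and act on one sample at a time. The codes $z_n\in\mathbb R^L$ have prior

$$\pi(Z)=\prod_{n=1}^N\mathcal N\big(z_n\mid b_n(z_1,\dots,z_{n-1}),\Sigma_n\big),\tag{1}$$

with measurable $b_n$ and deterministic $\Sigma_n\succ0$. This includes every non-degenerate Gaussian prior, with any dependence on the covariates. It also includes nonlinear autoregressive priors with fixed innovation covariances.

We allow any number of additional *white* coordinates $z'_n$, with independent standard normal priors. In L-VAE, these are dimensions whose kernel amplitudes are held at zero. Write $\tilde z_n=(z_n,z_n')$ and $\tilde\pi$ for the full prior. The expected ELBO per sample is

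$$\mathcal L=\mathbb E\log p(y_1\mid\tilde z_1)-\frac1N\,\mathbb E\,D_{\rm KL}\Big(\prod_n q(\cdot\mid y_n)\,\Big\|\,\tilde\pi\Big),$$

where the $\tilde z_n\sim q(\cdot\mid y_n)$ are drawn independently. We set $\mathcal L=-\infty$ if the KL term is infinite.

### 2.1 The optimal ELBO

The best i.i.d. model has expected log-likelihood $-\mathcal H$ per sample. Put

$$\mathcal L_*=-\mathcal H+T_1+\dots+T_L .$$

Let $\pi_*$ be the law of the top $L$ factor processes, and let $\lambda$ be the smallest eigenvalue among $K_1,\dots,K_L$.

**Theorem 1.**

1. *Every model satisfies $\mathcal L\le\mathcal L_*$.*
2. *Suppose the law of $y_1$ has no atoms. With prior $\pi_*$ and no white coordinates, the supremum of $\mathcal L$ over diagonal Gaussian encoders and arbitrary decoders is at least $\mathcal L_*-e_*/\lambda$.*
3. *Suppose $y_1\in[0,1]^D$, $D\ge L$, and the reference measure is Lebesgue measure. With prior $\pi_*$ and $D-L$ white coordinates, the same lower bound holds for diagonal Gaussian encoders and Gaussian decoders with covariance $\sigma^2I$.*

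The suprema range over measurable mean and variance functions, and over $\sigma>0$. When $e_*=0$, they equal $\mathcal L_*$. Part 3 uses the Gaussian encoder and decoder families of L-VAE. Rescaling a latent coordinate leaves the ELBO unchanged, so L-VAE's convention of unit latent noise is no restriction. The proof is in Suppl. Sec. 3.

### 2.2 Recovery of the factors

We use two further conditions.

**(G) Score gap.** $\gamma=T_L-\max_{j\in\mathcal B}T_j>0$.

**(N) Non-degeneracy.** There are $\tau,\nu>0$ such that $K_i\succeq\tau I$ for all $i\ge1$, $u_{n0}\ge\tau$ for all $n$, and at least $\nu N$ samples satisfy $u_{ni}\le1-\tau$ for every $i\in\mathcal A$.

For example, suppose the nuisance is i.i.d., latent noise contributes at least $\tau$ to each factor's variance, and each top factor has correlation at least $\sqrt\tau$ between consecutive visits. Then (N) holds with $\nu=1-P/N$, provided $N>P$.

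Define the affine recovery error and a constant by

$$\mathcal E=\min_{B,b}\mathbb E\,|s_1^{\mathcal A}-Bz_1-b|^2,\qquad C=\frac4{\tau^4}\max\Big\{\frac1\nu,\frac{\log(1/\tau)}{2\gamma}\Big\}.$$

For $L\ge2$, put $\hat K_i=e^{2T_i}K_i$, which has determinant one, and

$$\zeta=\min_{i\ne j\in\mathcal A}\frac1N\log\det\frac{\hat K_i+\hat K_j}2 .$$

By strict concavity of $\log\det$, we have $\zeta>0$ exactly when $K_1,\dots,K_L$ are distinct.

**Theorem 2.** *Assume (G) and (N), and consider any model with $\mathcal L\ge\mathcal L_*-\varepsilon$.*

1. *Its recovery error satisfies $\mathcal E\le C\varepsilon$.*
2. *Suppose also that $L\ge2$, $\zeta>0$, and $\pi$ is Gaussian and independent across latent coordinates. If $(1+C)\varepsilon\le\min\{1/2,\zeta/20\}$, there is a permutation $l\mapsto i(l)$ of $\mathcal A$ such that, for every $l$,*
$$1-\operatorname{corr}(z_{1l},s_{1,i(l)})^2\le\Big(1+\frac2{\tau\zeta}\Big)(1+C)\,\varepsilon .$$

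The constants depend only on $\tau,\nu,\gamma$ and $\zeta$. The proof is in Suppl. Sec. 4. The inducing-point objective of Ramchandran et al. (2021) is a lower bound on the ELBO, so the theorem also applies when its expectation per sample is within $\varepsilon$ of $\mathcal L_*$.

**Corollary.** *Assume (G) and (N). Consider a class of models containing the family in part 2 or part 3 of Theorem 1, under the hypotheses of that part. Every model within $\varepsilon$ of the supremum over this class satisfies*

$$e_*\le\mathcal E\le C\,(e_*/\tau+\varepsilon).$$

The lower bound holds because $z_1$ is a randomised function of $y_1$. The upper bound combines the two theorems with $\lambda\ge\tau$. No injectivity of $g$ is needed.

### 2.3 An entropy inequality with design-free weights

Bounding each sample's contribution by its own $L$ most predictable factors does not prove Theorem 1, because those factors vary with the sample. We need to show that a shared encoder commits to one allocation of its $L$ dimensions.

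Let $s\sim\mathcal N(0,I_J)$ be independent of $\xi$. Let $z\in\mathbb R^L$ be jointly distributed with them, centred, with covariance $\Gamma$ and finite differential entropy $h(z)$. Expand in orthonormal Hermite polynomials:

$$\mathbb E[z\mid s,\xi]=\sum_{\beta\in\mathbb N_0^J}c_\beta(\xi)\,\mathrm{He}_\beta(s).$$

For indices $\alpha=(\alpha_0,\beta)\in\{0,1\}\times\mathbb N_0^J$, define positive semidefinite matrices

$$C_{(0,\beta)}=(\mathbb Ec_\beta)(\mathbb Ec_\beta)^T,\qquad C_{(1,\beta)}=\operatorname{Cov}(c_\beta),\qquad C_*=\mathbb E\operatorname{Cov}(z\mid s,\xi).$$

Then $C_{(0,0)}=0$ and $\Gamma=C_*+\sum_\alpha C_\alpha$. For $u=(u_0,\dots,u_J)\in[0,1]^{J+1}$, with $0^0=1$, set

$$m_\alpha(u)=\prod_{i=0}^J(1-u_i)^{\alpha_i},\qquad V(u)=\Gamma-\sum_\alpha m_\alpha(u)\,C_\alpha .\tag{2}$$

We have $(\min_iu_i)\,\Gamma\preceq V(u)\preceq\Gamma$, and $\Gamma\succ0$ because $h(z)$ is finite. When $u_0=1$, the matrix $V(u)$ is the least error covariance for predicting $z$ from independent Gaussian measurements that leave variance $u_i$ in $s_i$.

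**Theorem 3.** *There are weights $w_0,\dots,w_J\ge0$, with $w_i\le1$ for $i\ge1$ and $\sum_{i=0}^Jw_i\le L$, such that simultaneously for all $u\in(0,1]^{J+1}$,*

$$F(u):=h(z)-\tfrac12\log\det\big(2\pi e\,V(u)\big)\ \le\ -\tfrac12\sum_{i=0}^Jw_i\log u_i .$$

Thus any $L$-dimensional feature has at most $L$ units of weight, and can put at most one unit on each Gaussian factor. The weights come from a fixed-point argument, given in Suppl. Sec. 2.

## 3 Examples

In these examples each subject has two visits, subjects are independent, there is no nuisance, and $g$ is injective. A factor whose between-visit correlation is $\rho$ contributes $-\frac14\log(1-\rho^2)$, averaged over subjects, to its score.

### 3.1 Rankings that change between visits

A fraction $f$ of subjects return after a short gap and the rest after a long gap. There are $L$ persistent factors, with correlation $0.5$ at both gaps. There are also $L$ transient factors, with correlation $0.99$ at the short gap and $0$ at the long gap. The scores are approximately $0.0719$ and $0.979f$.

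By the Corollary, near-optimal models recover the persistent factors when $f$ is below

$$\log(0.75)/\log(0.0199)\approx0.073,$$

and the transient factors when $f$ is above it. At $f=0.1$, the selected factors are white noise for nine subjects in ten. They also have the lower mean correlation and the lower mean squared correlation.

### 3.2 Harmonics

Take two factors with correlations $0.9$ and $0.7$, and $L=2$. Slow feature analysis over all functions selects the first factor and its centred square, whose correlation is $0.81$. Near-maximisers of the ELBO recover both factors, and separate them under a factorised GP prior.

### 3.3 Three restrictions that cannot be dropped

The values below follow from the equality case of Lemma 1 in Suppl. Sec. 1.

**Restricted prior** Allow arbitrary prior densities and take $L=1$. Let $z_n$ be the integer label of the cell containing $s_n$ in a finite partition, plus uniform noise on $(0,1)$. Use the true law of the codes as the prior. As the partitions refine to generate the Borel sets, $\mathcal L+\mathcal H$ tends to $T_1+\dots+T_J$. One coordinate then stores every factor.

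**Shared maps** Let the encoder and decoder depend on $n$. In Section 3.1, encode the transient factors for short-gap subjects and the persistent factors otherwise. For $0<f<1$, this exceeds $\mathcal L_*$.

**Independent factors** Let $s_2=\rho\,Os_1+\sqrt{1-\rho^2}\,\epsilon$ in $\mathbb R^2$, where $O$ is a quarter turn and $\epsilon$ is independent standard normal noise. Take $L=1$. A code that is linear in $s_n$ with Gaussian noise is independent across visits, so $\mathcal L+\mathcal H\le0$. The feature $\Phi^{-1}(1-e^{-|s_n|^2/2})$, where $\Phi$ is the normal distribution function, is standard normal. Its between-visit correlation tends to one as $\rho\to1$, so the optimal value of $\mathcal L+\mathcal H$ diverges.

## 4 Discussion

For independent Gaussian factors, the scores $T_i$ play the role that eigenvalues play in principal component analysis. Under the stated conditions, a sufficiently flexible L-VAE keeps the highest-scoring factors, represents them linearly, and separates those with different kernels. The scores depend on the visit schedule, so two studies of one population can have different optimal representations.

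The results have three main limits. First, they concern global near-optima of the expected ELBO, and give no guarantee for gradient descent or a given finite network. Second, the expectation averages over all GP components, including those shared between subjects. Conditioning on one realised population effect is not covered, nor are kernels whose variance changes between samples. Third, Gaussian decoders without white coordinates obey the upper bound and Theorem 2, but we do not show that they approach $\mathcal L_*$. Their optima may favour factors that are easier to reconstruct.

---

# Supplementary Materials

We write $\varphi$ for the standard normal density in any dimension, and omit $n$ when only one sample is involved. Every $(s_n,\xi_n,z_n)$ has the same law, so a model determines a single $V$ and a single $F$, computed from its centred code. We put $u_n=(u_{n0},\dots,u_{nJ})$.

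## 1 Reduction to a single sample

The first lemma is a version of the ELBO decomposition of Hoffman and Johnson (2016).

**Lemma 1.** *If $\mathcal L>-\infty$, then $z$ has finite second moments and finite entropy, and*

$$\mathcal L+\mathcal H\le h(z)+\tfrac1N\,\mathbb E\log\pi(Z).$$

*Equality holds if there are no white coordinates and the decoder is the conditional density of $y$ given $z$.*

*Proof.* The first marginal $\tilde\pi_1$ of the prior is Gaussian. By data processing,

$$I(y;\tilde z)+D_{\rm KL}(\operatorname{law}(\tilde z)\,\|\,\tilde\pi_1)=\mathbb E\,D_{\rm KL}(q(\cdot\mid y)\,\|\,\tilde\pi_1)<\infty .$$

A law with finite divergence from a Gaussian has finite second moments and finite entropy, as do its marginals. The KL term of $\mathcal L$ therefore equals

$$I(y;\tilde z)-h(\tilde z)-\tfrac1N\mathbb E\log\pi(Z)-\mathbb E\log\varphi(z').$$

Gibbs' inequality gives $\mathbb E\log p(y\mid\tilde z)\le-\mathcal H+I(y;\tilde z)$, with equality for the true conditional density. Finally,

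$$h(\tilde z)+\mathbb E\log\varphi(z')\le h(z)+h(z')+\mathbb E\log\varphi(z')\le h(z).\qquad\square$$

We use Mehler's formula (see Janson, 1997). If $s_i=\sqrt{1-u_i}\,v_i+\sqrt{u_i}\,\epsilon_i$ for independent standard normal vectors $v$ and $\epsilon$, then

$$\mathbb E[\mathrm{He}_\beta(s)\mid v]=m_{(0,\beta)}(u)^{1/2}\,\mathrm{He}_\beta(v).$$

**Lemma 2.** *If $\mathcal L>-\infty$, then $\mathcal L+\mathcal H\le\frac1N\sum_nF(u_n)$.*

*Proof.* Let $\mathcal P_n$ be the $\sigma$-field generated by all factors, nuisances and codes before sample $n$. Given the earlier factors and nuisances, the earlier codes are independent of $(s_n,\xi_n,z_n)$.

Write $\mathbb E[s_{ni}\mid\mathcal P_n]=\sqrt{1-u_{ni}}\,v_i$. The $v_i$ with $u_{ni}<1$ are independent standard normals, independent of the nuisance. The other $v_i$ do not occur in the following sum. Mehler's formula gives

$$\mathbb E[z_n\mid\mathcal P_n]-\mathbb Ez_n=\sum_\beta m_{(0,\beta)}(u_n)^{1/2}\,\mathrm{He}_\beta(v)\;\mathbb E[c_\beta(\xi_n)\mid\xi_1,\dots,\xi_{n-1}].$$

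By the definition of maximal correlation, the last conditional expectation has second moment matrix at most $C_{(0,\beta)}+R_n^2C_{(1,\beta)}$. Orthonormality then bounds the covariance of the sum by $\sum_\alpha m_\alpha(u_n)C_\alpha$. Hence $\mathbb E\operatorname{Cov}(z_n\mid\mathcal P_n)\succeq V(u_n)$.

The mean $b_n$ in (1) is $\mathcal P_n$-measurable, so

$$-\mathbb E\log\mathcal N(z_n\mid b_n,\Sigma_n)\ge\tfrac12\log\det(2\pi\Sigma_n)+\tfrac12\operatorname{tr}\big(\Sigma_n^{-1}V(u_n)\big)\ge\tfrac12\log\det\big(2\pi eV(u_n)\big).$$

Sum over $n$ and apply Lemma 1. $\square$

We will also use the following fact. The variable $s_{n'i}-(K_i)_{n'n}s_{ni}$ is centred and independent of $(s_n,\xi_n)$. So for any square-integrable, possibly randomised, function $r_n$ of $(s_n,\xi_n)$,

$$\mathbb E[r_ns_{ni}]=0\quad\Longrightarrow\quad\mathbb E[r_ns_{n'i}]=0\ \text{ for all }n'.\tag{S1}$$

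## 2 Proof of Theorem 3

Write $\ell(u)=\log\det V(u)$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. In Steps 1–3, all arguments of $\ell$ and $F$ lie in $(0,1]^{J+1}$.

**Step 1: side information.** If $a_0=1$, then

$$2F(a)\le-\sum_{i=1}^J\log a_i.\tag{S2}$$

This is the argument behind Shannon's lower bound in rate–distortion theory. Let $v_i=\sqrt{1-a_i}\,s_i+\sqrt{a_i}\,\epsilon_i$, with fresh standard normal noise $\epsilon$. Mehler's formula gives $\mathbb E\operatorname{Cov}(z\mid v)=V(a)$. By data processing and the maximum entropy property of Gaussians,

$$h(z)=I(z;v)+h(z\mid v)\le I(s;v)+\tfrac12\log\det\big(2\pi eV(a)\big).$$

Since $I(s;v)=-\frac12\sum_{i\ge1}\log a_i$, this proves (S2).

**Step 2: submodularity.** For all $a$ and $u$,

$$\ell(a\vee u)-\ell(u)\le\ell(a)-\ell(a\wedge u).\tag{S3}$$

Fix $\alpha$. The numbers $m_\alpha(a)$ and $m_\alpha(u)$ lie between $m_\alpha(a\vee u)$ and $m_\alpha(a\wedge u)$, and the two pairs have the same product. Therefore

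$$m_\alpha(a\vee u)+m_\alpha(a\wedge u)\ge m_\alpha(a)+m_\alpha(u).$$

Put $X=V(a\wedge u)$, $U=V(u)-X\succeq0$ and $W=V(a)-X\succeq0$. By (2), $V(a\vee u)\preceq X+U+W$. It follows that

$$\begin{aligned}\ell(a\vee u)-\ell(u)&\le\log\det\big(I+W^{1/2}(X+U)^{-1}W^{1/2}\big)\\&\le\log\det\big(I+W^{1/2}X^{-1}W^{1/2}\big)=\ell(a)-\ell(a\wedge u).\end{aligned}$$

**Step 3: weights at a base point.** For $i=0,\dots,J$, define

$$V_i(a)=\sum_\alpha C_\alpha\,\big[1-(1-a_i)^{\alpha_i}\big]\prod_{j<i}(1-a_j)^{\alpha_j},\qquad w_i(a)=\operatorname{tr}\big(V(a)^{-1}V_i(a)\big).$$

Telescoping gives $V(a)=C_*+\sum_iV_i(a)$. Hence $w_i(a)\ge0$ and $\sum_iw_i(a)\le L$. We claim that for $b\le a$,

$$\ell(a)-\ell(b)\le\sum_{i=0}^Jw_i(a)\log\frac{a_i}{b_i}.\tag{S4}$$

Put $t_i=b_i/a_i$. The function $x\mapsto1-(1-x)^k$ is concave on $[0,1]$ and vanishes at zero, and $1-b_j\ge1-a_j$. Thus $V_i(b)\succeq t_iV_i(a)$.

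Let $G_i=V(a)^{-1/2}V_i(a)V(a)^{-1/2}$, and define $G_*$ in the same way from $C_*$. Then $G_*+\sum_iG_i=I$, and

$$\ell(b)-\ell(a)\ge\log\det\Big(G_*+\sum_it_iG_i\Big).$$

Let $x$ be a unit eigenvector of the last matrix. Its eigenvalue is a convex combination of $1$ and the $t_i$, with weights $x^TG_*x$ and $x^TG_ix$. The logarithm of that eigenvalue is therefore at least $\sum_i(x^TG_ix)\log t_i$. Summing over an orthonormal eigenbasis proves (S4).

**Step 4: choice of the base point.** Assume for now that $C_*\succ0$, and fix $a_0=1$. The series above converge uniformly and $V(a)\succeq C_*$. So each $w_i$ is continuous in $(a_1,\dots,a_J)\in[0,1]^J$. Also, $w_i(a)=0$ whenever $a_i=0$.

By Brouwer's theorem, the map

$$a_i\mapsto\min\big\{1,\max\{0,\ a_i+1-w_i(a)\}\big\},\qquad i=1,\dots,J,$$

has a fixed point $a$. No coordinate of $a$ is zero, since a zero coordinate is mapped to one. If $0<a_i<1$, then $w_i(a)=1$. If $a_i=1$, then $w_i(a)\le1$.

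Set $w_i=w_i(a)$. These weights satisfy the constraints of the theorem, and for every $i\ge0$,

$$a_i=1\quad\text{or}\quad w_i=1.\tag{S5}$$

**Step 5: conclusion.** Let $u$ be arbitrary. Apply (S2) at $a\vee u$, then (S3), and then (S4) with $b=a\wedge u$:

$$2F(u)=2F(a\vee u)+\ell(a\vee u)-\ell(u)\le\sum_{i=0}^J\Big[-\log(a_i\vee u_i)+w_i\log\frac{a_i}{a_i\wedge u_i}\Big].$$

If $a_i=1$, the $i$th term is $-w_i\log u_i$. If $w_i=1$, it is $-\log u_i$, because $(a_i\vee u_i)(a_i\wedge u_i)=a_iu_i$. By (S5), this proves the theorem when $C_*\succ0$.

In general, apply this result to $z+\eta\epsilon$, with independent $\epsilon\sim\mathcal N(0,I_L)$. The entropy does not decrease, and $V(u)$ becomes $V(u)+\eta^2I$. The resulting weights lie in a compact set, so they converge along some sequence $\eta\to0$. Passing to the limit for each $u$ completes the proof. $\square$

## 3 Proof of Theorem 1

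**Upper bound** Assume $\mathcal L>-\infty$ and take the weights of Theorem 3. Put

$$\Delta_n=-\tfrac12\sum_iw_i\log u_{ni}-F(u_n)\ge0,\qquad d=\sum_{i\in\mathcal A}(1-w_i).$$

Each term of $d$ is non-negative, and $\sum_{j\in\mathcal B}w_j\le d$. With $\gamma=T_L-\max_{j\in\mathcal B}T_j\ge0$, we get

$$\sum_{i\in\mathcal A}T_i-\sum_{i=0}^Jw_iT_i=\sum_{i\in\mathcal A}(1-w_i)T_i-\sum_{j\in\mathcal B}w_jT_j\ge\gamma d.$$

Lemma 2 now gives

$$\mathcal L_*-\mathcal L\ \ge\ \gamma d+\frac1N\sum_n\Delta_n\ \ge\ 0.\tag{S6}$$

This proves part 1.

**A standard normal estimator** Suppose $y$ has no atoms, and let $\hat s(y)=\mathbb E[s^{\mathcal A}\mid y]$. Partition $\mathbb R^L$ into cubes of diameter $\delta$, and let $\kappa(y)$ be the centre of the cube containing $\hat s(y)$.

On each level set of $\kappa$ with positive probability, the conditional law of $y$ has no atoms. It can therefore be mapped measurably onto the conditional law of $s^{\mathcal A}$ on that event. Together these maps give a function $t$ such that $(t(y),\kappa(y))$ has the law of $(s^{\mathcal A},\kappa(y))$.

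In particular, $t(y)\sim\mathcal N(0,I_L)$ and $\|t-\hat s\|_{L^2}\le\sqrt{e_*}+2\delta$. By orthogonality,

$$\mathbb E|t(y)-s^{\mathcal A}|^2\le e_*+(\sqrt{e_*}+2\delta)^2.\tag{S7}$$

Write $\bar z_l=(z_{1l},\dots,z_{Nl})^T$ and define the quadratic function

$$\Psi(Z)=\frac1N\log\frac{\pi_*(Z)}{\prod_n\varphi(z_n)}=\sum_{l\in\mathcal A}\Big[T_l+\frac1{2N}\bar z_l^T(I-K_l^{-1})\bar z_l\Big].$$

Let $t(Y)=(t(y_1),\dots,t(y_N))$. Decompose $t_l(y_n)=\rho_ls_{nl}+r_{nl}$, where $\rho_l=\mathbb E[t_l(y)s_l]$. By (S1), $\bar r_l$ and $\bar s_l$ are uncorrelated. Moreover,

$$\mathbb E\,\bar s_l^T(I-K_l^{-1})\bar s_l=0,\qquad\mathbb Er_{nl}^2=1-\rho_l^2\le2(1-\rho_l)=\mathbb E(t_l-s_l)^2.$$

Since $I-K_l^{-1}\succeq-\lambda^{-1}I$,

$$\mathbb E\,\Psi(t(Y))\ge\sum_{l\in\mathcal A}T_l-\frac{\mathbb E|t(y)-s^{\mathcal A}|^2}{2\lambda}.$$

By (S7), and because $\delta$ is arbitrary, it remains to show that $\sup\mathcal L\ge-\mathcal H+\mathbb E\Psi(t(Y))$ in each of the two families.

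**Arbitrary decoders** Use the encoder $\mathcal N(\sqrt{1-\eta}\,t(y),\eta I)$ and the true conditional density as decoder. The code is standard normal, so Lemma 1 gives $\mathcal L+\mathcal H=\mathbb E\Psi(Z)$. Letting $\eta\to0$ proves part 2.

**Gaussian decoders** We use a small-variance limit, as do Dai and Wipf (2019). Split $[0,1]^D$ into dyadic cubes $Q_k$ of side $1/m$, and keep those with probability $p_k>0$. Suppose we have disjoint open axis-parallel boxes $B_k\subset(0,1)^D$ with volumes $p_k$. They are chosen below.

Fix $\eta\in(0,1)$, and let $B_k'$ be $B_k$ shrunk about its centre by the factor $1-\eta$. Let $A_k$ be the coordinatewise increasing affine map taking the interior of $Q_k$ onto $B'_k$. With $\Phi$ acting coordinatewise, put

$$\mu(y)=\Phi^{-1}(A_ky)\quad\text{for }y\in Q_k,\qquad f(\tilde z)=A_k^{-1}\Phi(\tilde z)\quad\text{for }\Phi(\tilde z)\in B_k,$$

and $f=0$ elsewhere. The Jacobian $\nabla\mu$ is diagonal. Use the encoder $\mathcal N(\mu(y),\sigma^2(\nabla\mu(y))^2)$ and the decoder $\mathcal N(f(\tilde z),\sigma^2I)$.

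The map $f$ is bounded, and it is smooth near the compact closure of each $\mu(Q_k)$. Hence, for $\tilde z=\mu(y)+\sigma\nabla\mu(y)\epsilon$, the ratio $(f(\tilde z)-y)/\sigma$ tends to $\epsilon$ and is bounded by a constant times $|\epsilon|$. By dominated convergence, as $\sigma\to0$,

$$\begin{aligned}\mathcal L&\to\mathbb E\log\big[\det\nabla\mu(y)\,\varphi(\mu(y))\big]+\mathbb E\Psi(\mu_{1:L}(Y))\\&=\sum_kp_k\log(m^Dp_k)+D\log(1-\eta)+\mathbb E\Psi(\mu_{1:L}(Y)).\end{aligned}\tag{S8}$$

The first sum tends to $-\mathcal H$ as $m\to\infty$, by convergence of relative entropy along refining partitions.

To choose the boxes, fix an integer $r$. By martingale convergence, the cubes can be labelled by elements of $\{1,\dots,r\}^L$ so that the label of the cube containing $y$ equals $\lceil r\Phi(t(y))\rceil$ with probability tending to one as $m\to\infty$.

Slice $(0,1)^D$ along its first axis according to the probabilities of the first label coordinate. Slice each piece along the second axis according to the conditional probabilities of the second label coordinate, and continue up to axis $L$. Finally, slice the box belonging to each label into boxes $B_k$ of volume $p_k$, one for each cube with that label.

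As $m\to\infty$, the label distribution tends to the uniform one. The label boxes then approach the regular grid of mesh $1/r$ in the first $L$ coordinates. Taking $r\to\infty$, with $m$ growing fast enough, gives $\mu_{1:L}(y)\to t(y)$ in probability.

For $x\in B'_k$ and every $x'\in B_k$, we have $\min(x_l,1-x_l)\ge\frac\eta2\min(x_l',1-x_l')$. Since the $B_k$ are disjoint with volumes $p_k$, this implies

$$\Pr(|\mu_l(y)|\ge c)\le4\Phi(-c)/\eta\qquad\text{for all }c>0.$$

For fixed $\eta$, the convergence therefore also holds in $L^2$. So (S8) tends to $-\mathcal H+D\log(1-\eta)+\mathbb E\Psi(t(Y))$. Letting $\eta\to0$ proves part 3. $\square$

## 4 Proof of Theorem 2

Let $M=\operatorname{Cov}(z,s^{\mathcal A})$, and let $\mathbf e_i$ denote the $i$th unit multi-index. Then $MM^T=\sum_{i\in\mathcal A}C_{\mathbf e_i}$, and least squares gives

$$\mathcal E=L-\operatorname{tr}(M^T\Gamma^{-1}M)=\operatorname{tr}\big(\Gamma^{-1}(\Gamma-MM^T)\big).\tag{S9}$$

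We repeatedly use concavity in the form

$$\log\det U-\log\det W\le\operatorname{tr}\big(W^{-1}(U-W)\big)\qquad(U,W\succ0).\tag{S10}$$

### Affine recovery

**Choice of a sample** Put $\Lambda=\frac12\log(1/\tau)$. Condition (N) implies $u_{ni}\ge\tau$ for all $n$ and $i$. By (S6), one of the samples singled out in (N) has $\Delta_n\le(\varepsilon-\gamma d)/\nu$. Fix it, write $u=u_n$, and set

$$\theta=\Delta_n+d\Lambda\le\varepsilon\max\{1/\nu,\Lambda/\gamma\},\qquad x=-\tfrac12\sum_{i\in\mathcal A}\log u_i .$$

The definitions of $\Delta_n$ and $d$ give $F(u)\ge x-\theta$.

**Removing the discarded factors** Define $u^+$ and $u^-$ to agree with $u$ on $\mathcal A$. For $j\in\mathcal B$, put

$$u_j^+=1,\qquad 1-u_j^-=(1+\tau)(1-u_j).$$

Then $u_j^--\tau u_j=u_j-\tau\ge0$. Theorem 3, applied at $u^-$ with the same weights, gives $F(u^-)\le F(u)+\theta$.

Let $W$ be the sum of $m_\alpha(u)C_\alpha$ over those $\alpha$ with a non-zero entry in $\mathcal B$. By (2),

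$$V(u^+)-V(u)=W,\qquad V(u)-V(u^-)\succeq\tau W.$$

Two applications of (S10) give

$$2\big(F(u)-F(u^+)\big)\le\operatorname{tr}\big(V(u)^{-1}W\big)\le\frac2\tau\big(F(u^-)-F(u)\big)\le\frac{2\theta}\tau .$$

Consequently $F(u^+)\ge x-2\theta/\tau$.

**Bounding the nonlinear part** Put $a_i=u_i/(1-\tau)\le1$ for $i\in\mathcal A$, and $a_j=1$ for $j\in\mathcal B$. By (S2), $F(a)\le x+\frac L2\log(1-\tau)$. Combining this with the bound on $F(u^+)$ and with (S10),

$$\operatorname{tr}\Big(V(u^+)^{-1}\big[V(u^+)-(1-\tau)V(a)\big]\Big)\le\log\frac{\det V(u^+)}{\det\big((1-\tau)V(a)\big)}\le\frac{4\theta}\tau.\tag{S11}$$

The matrix in square brackets equals $\tau C_*+\sum_\alpha\psi_\alpha C_\alpha$, where

$$\psi_\alpha=1-m_\alpha(u^+)-(1-\tau)\big(1-m_\alpha(a)\big).$$

If $\alpha$ has a non-zero entry in $\mathcal B$, then $\psi_\alpha=\tau$. If $\alpha=\mathbf e_i$ with $i\in\mathcal A$, then $\psi_\alpha=0$.

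Suppose instead that $\alpha$ is supported on $\mathcal A$ and $|\alpha|\ge2$. Let $X$ be a sum of independent $\mathrm{Binomial}(\alpha_i,a_i)$ variables. Then $m_\alpha(a)=\Pr(X=0)$ and $m_\alpha(u^+)=\mathbb E\tau^X$. Since $a_i\ge\tau/(1-\tau)$,

$$\psi_\alpha=\mathbb E\big[(\tau-\tau^X)\mathbf 1_{X\ge1}\big]\ge\tau(1-\tau)\Pr(X\ge2)\ge\tau^3 .$$

The bracket in (S11) is therefore at least $\tau^3(\Gamma-MM^T)$. As $V(u^+)\preceq\Gamma$, equation (S9) yields $\mathcal E\le4\theta/\tau^4\le C\varepsilon$. This proves part 1.

### Separation of the factors

The argument uses the gap in Hadamard's inequality, as in the joint diagonalisation criterion of Pham and Cardoso (2001).

Rescale the latent coordinates so that $\Gamma_{ll}=1$, and put $Q_l=\operatorname{Cov}(\bar z_l)$. Lemma 1, the factorised Gaussian prior and $h(z)\le\frac12\log\det(2\pi e\Gamma)$ give

$$2\sum_{i\in\mathcal A}T_i-2\varepsilon\le\log\det\Gamma-\frac1N\sum_l\log\det Q_l.\tag{S12}$$

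By (S9), the eigenvalues of $\Gamma^{-1}(\Gamma-MM^T)$ are non-negative and sum to $\mathcal E\le1/2$. Hence $M$ is invertible, and

$$\log\det\Gamma-\log\det MM^T\le2\mathcal E,\qquad(\Gamma-MM^T)_{ll}\le\mathcal E.\tag{S13}$$

For $i\in\mathcal A$, put $\delta_i=e^{-2T_i}\in[\tau,1]$. Define $\Omega=M\operatorname{diag}(\delta_i)M^T$ and $p_{li}=M_{li}^2\delta_i/\Omega_{ll}$, so that $\sum_ip_{li}=1$. By (S1),

$$Q_l\succeq\sum_{i\in\mathcal A}M_{li}^2K_i=\Omega_{ll}\sum_{i,j\in\mathcal A}p_{li}p_{lj}\,\frac{\hat K_i+\hat K_j}2 .$$

Let $i(l)$ maximise $p_{li}$. Concavity of $\log\det$ gives

$$\frac1N\log\det Q_l\ge\log\Omega_{ll}+\zeta\Big(1-\sum_ip_{li}^2\Big)\ge\log\Omega_{ll}+\zeta\,(1-p_{l,i(l)}).$$

Insert this in (S12), and use (S13) together with $\log\det\Omega=\log\det MM^T-2\sum_{i\in\mathcal A}T_i$. We obtain

$$\Big[\sum_l\log\Omega_{ll}-\log\det\Omega\Big]+\zeta\sum_l(1-p_{l,i(l)})\le2(1+C)\varepsilon.\tag{S14}$$

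The bracket is non-negative by Hadamard's inequality. By the hypothesis on $\varepsilon$, the bracket is at most one and every $p_{l,i(l)}$ is at least $0.9$.

Suppose $i(l)=i(k)$ for some $l\ne k$. Then Cauchy–Schwarz gives $|\Omega_{lk}|/\sqrt{\Omega_{ll}\Omega_{kk}}\ge0.9-0.1=0.8$. By Fischer's inequality, the bracket is at least $-\log0.36>1$, a contradiction. So $l\mapsto i(l)$ is a permutation.

Finally, $\Omega_{ll}\le1$, and (S13) and (S14) give

$$1-M_{l,i(l)}^2=(\Gamma-MM^T)_{ll}+\sum_{i\ne i(l)}M_{li}^2\le\mathcal E+\frac{1-p_{l,i(l)}}\tau\le\Big(1+\frac2{\tau\zeta}\Big)(1+C)\varepsilon .$$

Since $M_{l,i(l)}=\operatorname{corr}(z_l,s_{i(l)})$, this proves part 2. $\square$
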